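\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\On}{\mathbb{O}(n)}
\newcommand{\SP}{\mathrm{SP}(n)}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\avg}{avg}

\title{A Short Proof of $\ell_p$-based Dictionary Recovery via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning seeks a basis in which given signals are sparse. Shen, Xue,
Zhang, Letaief and Lau showed that, for Bernoulli--Gaussian coefficients, an
orthogonal dictionary is approximately recovered by maximizing an $\ell_p$-norm
($p>2$) over the orthogonal group. In this paper, we give a short and elementary
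proof of their theorem. A chord inequality reduces the population problem to the
variance of one scalar. Convexity of the objective reduces the sampling problem
to Markov's inequality for one integral. No covering net, Bernstein inequality
or chaining is used. The proof holds for all real $p>2$, needs fewer samples
than the original statement, and also applies under Gaussian noise.
\end{abstract}

\section{INTRODUCTION}

\emph{Dictionary learning} asks for a basis in which a collection of signals
becomes sparse. In its orthogonal form, one observes $\bm Y=\bm D_0\bm X$, with
$\bm D_0$ orthogonal and $\bm X$ sparse, and must estimate $\bm D_0$.

Early guarantees for complete dictionaries recovered one column at a time by
$\ell_1$-type minimization \cite{spielman,sun}. Zhai et al.\ \cite{zhai}
obtained all columns together by maximizing an $\ell_4$-norm over the orthogonal
group, relying on a closed form for the expected objective. Shen et al.\
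\cite[Theorem 2.1]{shen} extended the guarantee to every integer $p>2$. This
includes $p=3$, which was later applied to blind data detection \cite{xue}.

The proof in \cite{shen}, the only one we know for general $p$, has two parts.
The \emph{concentration} part adapts an argument of \cite{qu} to the Stiefel
manifold. It truncates coordinates, estimates the resulting bias, applies
Bernstein's inequality on a net, and then bounds five auxiliary parameters and
the size of the supports. The \emph{sharpness} part solves an extremal problem
on the sphere, treats near and far points separately, and borrows a rounding
step from \cite{zhai}. This suggests two questions:
\begin{itemize}
\item Can the expected objective be handled as easily for general $p$ as for
$p=4$?
\item How much of the uniform concentration argument does recovery need?
\end{itemize}

\subsection{Contributions}

We prove the recovery theorem of \cite{shen} from Markov's and Jensen's
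inequalities and from Birkhoff's theorem \cite{birkhoff}: \emph{every doubly
stochastic matrix is a convex combination of permutation matrices.}
\begin{itemize}
\item We get sharpness for all $p>2$ from a single variance computation, with no
case distinction and with the same constant as in \cite{shen}.
\item We replace two-sided concentration over matrices by a one-sided bound over
vectors. A convex function is at most its average over a surrounding ball, so
one integral controls all directions. One-sidedness also removes the truncation
bias.
\item The same argument gives a better bound. With $k=\theta n\ge1$ expected
nonzero entries per sample, the sample size $\delta^{-2}nk^{p/2}$ becomes
$\delta^{-2}n+\delta^{-1}nk^{p/2-1}$, up to logarithms.
\end{itemize}

\subsection{Notations and Terminologies}

\paragraph{Asymptotic notations:} $u\lesssim v$ stands for $u\le Cv$ with $C$
depending only on $p$. Any other dependence is indicated, as in $C(p,c)$.

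\paragraph{Norms and matrices:} Norms $\|\cdot\|_p$, inner products
$\langle\cdot,\cdot\rangle$ and products $\circ$ are entrywise, and $\bm A^*$ is
the transpose. We write $\On$ for the orthogonal matrices and $\SP$ for the
signed permutation matrices.

\paragraph{Distributions:} A vector with i.i.d.\ $\mathcal{BG}(\theta)$ entries
is $\bm x=\bm b\circ\bm g$, where the $b_m\sim\mathrm{Ber}(\theta)$ and
$g_m\sim\mathcal N(0,1)$ are all independent. We put $\gamma_p=\E|g_1|^p$ and
recall that $\E e^{g_1^2/4}=\sqrt2$. The Lebesgue average over a ball $B$ is
$\avg_B$.

\section{RECOVERY BY $\ell_p$-NORM MAXIMIZATION}

In this section, we state the theorem, the two lemmas behind it, and its noisy
version.

\subsection{Problem Formulation}

Fix a real $p>2$ and $\theta\in(0,1)$. Let
$\bm X=[\bm x_1,\dots,\bm x_r]\in\R^{n\times r}$ have i.i.d.\
$\mathcal{BG}(\theta)$ entries, let $\bm D_0\in\On$, and set
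$\bm Y=\bm D_0\bm X$. The estimator solves
\begin{equation}\label{eq:P}
\underset{\bm A}{\text{maximize}}\quad \|\bm A\bm Y\|_p^p
\qquad\text{subject to}\quad \bm A\in\On .
\end{equation}
Signs and order of the columns of $\bm D_0$ cannot be identified, so the error
is measured by
\[
\err(\bm A)=\min_{\bm\Pi\in\SP}\frac1n\|\bm A^*-\bm D_0\bm\Pi\|_F^2 .
\]
Our bounds are expressed through
\begin{equation}\label{eq:eps}
a=\frac{n\log r}{r},\qquad
\varepsilon_k=\sqrt a+(k+\log r)^{p/2-1}\,a .
\end{equation}

\subsection{Statistical justification}

\begin{thm}\label{thm:main}
With probability at least $1-r^{-1}$, every global maximizer $\hat{\bm A}$ of
\eqref{eq:P} satisfies
\begin{equation}\label{eq:rate}
\err(\hat{\bm A})\lesssim\frac{\varepsilon_{\theta n}}{\theta(1-\theta)} .
\end{equation}
In particular, fix any $c>0$. If $\delta>0$ and
\begin{equation}\label{eq:size}
r\ge c\,\delta^{-2}\,n\log(n/\delta)\,(\theta n\log^2n)^{p/2},
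\end{equation}
then $\err(\hat{\bm A})\le C_\theta\,\delta$ with the same probability, where
$C_\theta$ depends only on $\theta$, $p$ and $c$. When $\theta n\ge1$, one may
take $C_\theta=C(p,c)/(\theta(1-\theta))$.
\end{thm}

\begin{rem}
For integer $p$, the assertion under \eqref{eq:size} is
\cite[Theorem 2.1]{shen}. We keep that paper's division into concentration and
sharpness, and its idea of conditioning on the support. None of its lemmas is
used. The complete proof is in Section~\ref{sec:proof}.
\end{rem}

We compare a candidate with the true dictionary one row at a time. For
$\bm w\in\R^n$, define
\[
h(\bm w,\bm x)=|\langle\bm w,\bm x\rangle|^p-\frac1n\|\bm x\|_p^p,\qquad
F(\bm w)=\frac1r\sum_{j=1}^r h(\bm w,\bm x_j),\qquad
f(\bm w)=\E F(\bm w).
\]
The function $F$ is convex. If $\bm Q\in\On$ has rows
$\bm q_1,\dots,\bm q_n$, then
\begin{equation}\label{eq:rows}
\sum_{i=1}^nF(\bm q_i)=\frac1r\left(\|\bm Q\bm X\|_p^p-\|\bm X\|_p^p\right).
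\end{equation}
Given $\bm b$, the variable $\langle\bm w,\bm b\circ\bm g\rangle$ is a centered
Gaussian of variance $\|\bm b\circ\bm w\|_2^2\le\|\bm w\|_2^2$. Hence
\begin{equation}\label{eq:f}
f(\bm w)=\gamma_p\left(\E\|\bm b\circ\bm w\|_2^p-\theta\right).
\end{equation}

The first lemma shows that, in expectation, \eqref{eq:rows} is negative away
from $\SP$.

\begin{lem}[Sharpness]\label{lem:sharp}
Let $\xi=1-2^{1-p/2}>0$. For every $\bm Q\in\On$ there is $\bm P\in\SP$ with
\[
\sum_{i=1}^n f(\bm q_i)\le
-\tfrac12\gamma_p\,\xi\,\theta(1-\theta)\,\|\bm Q-\bm P\|_F^2 .
\]
\end{lem}

The second shows that no direction does much better on the sample than in
expectation.

\begin{lem}[One-sided concentration]\label{lem:conc}
Let $r\ge2$. With probability at least $1-r^{-1}$,
\[
F(\bm q)-f(\bm q)\lesssim\varepsilon_{\theta n}
\qquad\text{for all unit vectors }\bm q\in\R^n .
\]
\end{lem}

For $\bm Q=\hat{\bm A}\bm D_0$ the sum \eqref{eq:rows} is nonnegative, so the
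two lemmas force $\bm Q$ to lie near $\SP$.

\subsection{Robustness}

Gaussian noise changes only the conditional variances, and the proof is
otherwise the same.

\begin{thm}\label{thm:noise}
Replace $\bm Y$ in \eqref{eq:P} by $\bm Y_N=\bm D_0\bm X+\bm G$, where $\bm G$
is independent of $\bm X$ and has i.i.d.\ $\mathcal N(0,\eta^2)$ entries. Let
$\xi_\eta=\eta^p+(1+\eta^2)^{p/2}-2(\tfrac12+\eta^2)^{p/2}$. With probability at
least $1-r^{-1}$, every global maximizer satisfies
\[
\err(\hat{\bm A})\lesssim
\frac{(1+\eta^2)^{p/2}}{\xi_\eta\,\theta(1-\theta)}\,\varepsilon_n .
\]
In particular, $\err(\hat{\bm A})\le C(p,c,\theta,\eta)\,\delta$ with this
probability if $r\ge c\,\delta^{-2}n\log(n/\delta)(n\log n)^{p/2}$.
\end{thm}

\begin{rem}
This gives \cite[Theorem 2.2]{shen} at each fixed noise level. We claim only the
dependence on $\eta$ displayed above, which differs from the one stated there.
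The proof is in Section~\ref{sec:noise}.
\end{rem}

\section{RELATED WORKS}

In this section, we record where the ingredients of the proof come from.

\paragraph{The $\ell_4$-norm on the orthogonal group:} Zhai et al.\ \cite{zhai}
showed that the deficit $n-\|\bm Q\|_4^4$ controls the distance to $\SP$. We
reprove this in one line by applying Birkhoff's theorem to $\bm Q\circ\bm Q$, a
device due to Hoffman and Wielandt \cite{hw}. The same doubly stochastic matrix
appears in Jin's study of local maxima \cite{jin}. For $p=4$, the sample size
stated in \cite{zhai} already has order $\theta n^2$, up to logarithms, as does
ours.

\paragraph{Empirical $p$-th moments:} Gu\'edon and Rudelson \cite{gr} bounded
their uniform deviations by majorizing measures. For isotropic subgaussian
vectors, Al-Ghattas, Chen and Sanz-Alonso \cite{acs} obtained the sharp
two-sided rate $\sqrt{n/r}+n^{p/2}/r$ by generic chaining. Abdalla and Vershynin
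\cite{av} gave a simpler derivation from a matrix deviation inequality. For
fixed $\theta$ this rate is better than ours by logarithmic factors. The point
of Lemma~\ref{lem:conc} is its short proof, which uses none of these tools.

\paragraph{Averaging in place of nets:} Integrating an exponential moment over
the parameter is the PAC-Bayesian method \cite{catoni}, which Oliveira
\cite{oliveira} applied to random quadratic forms. A similar volume comparison
appears in Blum and Kalai \cite{bk}. The closest precedent is Zhivotovskiy
\cite[Section 2.1]{zhiv}, who uses uniform measures on nested balls for the
sample covariance. For higher integer powers, that paper assumes
$r\gtrsim n^{p-1}$ in the isotropic case and adds a decoupling and chaining
argument. We pair the nested balls with convexity and with a truncated
exponential moment of the classical kind surveyed in \cite{nagaev}.

\section{CONCLUSIONS}

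In this paper, we derived the recovery guarantee for $\ell_p$-based dictionary
learning from two uses of convexity. Convexity of $s^{p/2}$ gives sharpness, and
convexity of $|\langle\bm w,\bm x\rangle|^p$ in $\bm w$ turns a pointwise
exponential bound into a uniform one. Like the original theorem, the result
concerns global maximizers and does not address how to compute them.

\appendix
\bigskip
\noindent{\Large\textbf{Supplementary Materials}}

\section{Correctness of the Global Maximizers}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove concentration, then sharpness, and then combine them.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $B$ be the ball of radius $2$ about the origin, and set
\[
R^2=4\theta n+12\log r,\qquad
\lambda=\min\left\{\sqrt a,\ (2R)^{2-p}/32\right\}.
\]
We have $\E e^{\|\bm x\|_2^2/4}=(1-\theta+\theta\sqrt2)^n\le e^{\theta n}$. By
Markov's inequality, the event $\mathcal E=\{\max_j\|\bm x_j\|_2\le R\}$ fails
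with probability at most $r\cdot r^{-3}=r^{-2}$.

\medskip\noindent\textbf{One direction.}
Fix $\bm w\in B$, and write $t=\langle\bm w,\bm x\rangle$ and
$h=h(\bm w,\bm x)$. If $\|\bm x\|_2\le R$, then $|t|\le2R$, so
$\lambda h\le\lambda|t|^p\le t^2/32$. Taylor's bound
$e^u\le1+u+\frac12u^2e^{\max(u,0)}$ then gives
\[
\bm 1_{\{\|\bm x\|_2\le R\}}\,e^{\lambda h}
\le 1+\lambda h+\tfrac12\lambda^2h^2e^{t^2/32}.
\]
This also holds if $\|\bm x\|_2>R$, because $1+u+u^2/2>0$ for all real $u$. Now
$h^4\le|t|^{4p}+\frac1n\sum_m|x_m|^{4p}$, and $t$ is conditionally a centered
Gaussian of variance at most $4$. Therefore
\[
\E\big[h^2e^{t^2/32}\big]\le\E h^4+\E e^{t^2/16}
\le(2^{4p}+1)\gamma_{4p}+\sqrt2=:v,
\]
and so
\begin{equation}\label{eq:mgf}
\E\big[\bm 1_{\{\|\bm x\|_2\le R\}}\,e^{\lambda h}\big]
\le1+\lambda f(\bm w)+v\lambda^2\le e^{\lambda f(\bm w)+v\lambda^2}.
\end{equation}

\medskip\noindent\textbf{All directions.}
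Let $Z=\avg_B e^{\lambda r(F-f)}$. By \eqref{eq:mgf}, independence of the
columns and Fubini's theorem, $\E[\bm 1_{\mathcal E}Z]\le e^{v\lambda^2r}$.
Markov's inequality shows that
\begin{equation}\label{eq:Z}
Z\le r^2e^{v\lambda^2r}
\end{equation}
with probability at least $1-2r^{-2}\ge1-r^{-1}$.

Suppose \eqref{eq:Z} holds, and let $\bm q$ be any unit vector. The ball $B'$ of
radius $1/r$ about $\bm q$ lies in $B$ and has a fraction $(2r)^{-n}$ of its
volume. Since $F$ is convex, $\avg_{B'}F\ge F(\bm q)$. By \eqref{eq:f} and the
mean value theorem, $f\le f(\bm q)+K/r$ on $B'$, where $K=p2^{p-1}\gamma_p$.
Jensen's inequality gives
\[
Z\ge(2r)^{-n}\avg_{B'}e^{\lambda r(F-f)}
\ge(2r)^{-n}\exp\big(\lambda r\,[F(\bm q)-f(\bm q)-K/r]\big).
\]
Compare this with \eqref{eq:Z} and use $n\log(2r)+2\log r\le4n\log r$ to get
\[
F(\bm q)-f(\bm q)\le v\lambda+\frac{4a}{\lambda}+\frac Kr .
\]
The right side is $\lesssim\varepsilon_{\theta n}$, since $\lambda$ and $1/r$
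are at most $\sqrt a$, and $a/\lambda\le\sqrt a+32(2R)^{p-2}a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
Let $\varphi(s)=s^{p/2}$, so that $\xi=\varphi(0)+\varphi(1)-2\varphi(\frac12)$.
The gap $\Delta(s)=(1-s)\varphi(0)+s\varphi(1)-\varphi(s)$ between $\varphi$ and
its chord is concave, vanishes at $0$ and $1$, and equals $\xi/2$ at $\frac12$.
Hence
\[
\Delta(s)\ge\xi\min(s,1-s)\ge\xi\,s(1-s)\qquad(0\le s\le1).
\]
For a unit vector $\bm q$, the variable $S=\sum_m b_mq_m^2\in[0,1]$ has mean
$\theta$ and variance $\theta(1-\theta)\|\bm q\|_4^4$. So \eqref{eq:f} gives
\begin{equation}\label{eq:gap}
-f(\bm q)=\gamma_p\,\E\Delta(S)\ge\gamma_p\,\xi\,\E[S(1-S)]
=\gamma_p\,\xi\,\theta(1-\theta)\big(1-\|\bm q\|_4^4\big).
\end{equation}
The matrix $\bm M=\bm Q\circ\bm Q$ is doubly stochastic, hence a convex
combination of permutation matrices. Thus some permutation $\pi$ satisfies
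\begin{equation}\label{eq:round}
\|\bm Q\|_4^4=\langle\bm M,\bm M\rangle\le\sum_iM_{i,\pi(i)}
\le\sum_i|Q_{i,\pi(i)}|=\langle\bm Q,\bm P\rangle
=n-\tfrac12\|\bm Q-\bm P\|_F^2 ,
\end{equation}
where $\bm P\in\SP$ carries the sign of $Q_{i,\pi(i)}$ in position $(i,\pi(i))$,
with $+1$ for a zero entry. Sum \eqref{eq:gap} over the rows of $\bm Q$ and
apply \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claim is empty for $r=1$, so let $r\ge2$. Put $\bm Q=\hat{\bm A}\bm D_0$.
Since $\bm D_0^*$ is feasible in \eqref{eq:P}, we have
$\|\bm Q\bm X\|_p^p\ge\|\bm X\|_p^p$. On the event of Lemma~\ref{lem:conc},
identity \eqref{eq:rows} and Lemma~\ref{lem:sharp} give
\[
0\le\frac1n\sum_iF(\bm q_i)
\le C(p)\,\varepsilon_{\theta n}
-\frac{\gamma_p\,\xi\,\theta(1-\theta)}{2n}\|\bm Q-\bm P\|_F^2 .
\]
As $\|\bm Q-\bm P\|_F=\|\hat{\bm A}^*-\bm D_0\bm P^*\|_F$, this proves
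\eqref{eq:rate}.

\medskip\noindent\textbf{Substituting the sample size.}
The error is $0$ for $n=1$ and never exceeds $4$, so we may assume $n\ge2$ and
$\delta<1$. Suppose first that $k=\theta n\ge1$. Put $L=\log(n/\delta)$ and
$\kappa=k\log^2n$, so that
\begin{equation}\label{eq:kappa}
k+\log n\lesssim\kappa\le n^2,\qquad
r=s\,\delta^{-2}nL\kappa^{p/2}\quad\text{for some }s\ge c .
\end{equation}
With $\tau=\log(2+s)$, we have $\log r\le\log s+(p+3)L\lesssim\tau L$. Hence
$a\lesssim\delta^2\kappa^{-p/2}\tau/s$ and
$k+\log r\lesssim\kappa\tau\log(e/\delta)$. Since $\kappa\gtrsim1$,
\begin{equation}\label{eq:arith}
\varepsilon_k\lesssim\delta\sqrt{\tau/s}
+\delta^2\log^{p/2-1}(e/\delta)\,\frac{\tau^{p/2}}{s}\le C(p,c)\,\delta .
\end{equation}
If $\theta n<1$, take $k=1$ instead. Then
$\varepsilon_{\theta n}\le\varepsilon_1$, and \eqref{eq:kappa} and
\eqref{eq:arith} hold with $c\,\theta^{p/2}$ in place of $c$. In both cases
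\eqref{eq:rate} gives $\err(\hat{\bm A})\le C_\theta\delta$ with $C_\theta$ as
stated.
\end{proof}

\begin{rem}
The explicit value $C_\theta=C(p,c)/(\theta(1-\theta))$ cannot hold without some
restriction such as $\theta n\ge1$. Take $n=2$ and $\delta=\alpha\theta$ with a
small fixed $\alpha>0$, and let $\theta\to0$. Then \eqref{eq:size} allows
$2\le r=o(1/\theta)$, so $\bm X=\bm0$ with probability tending to one. On that
event every orthogonal matrix is a maximizer, including one of error
$2-\sqrt2$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:noise}}\label{sec:noise}

\begin{proof}
Scaling the data does not change the maximizers, so we run
Section~\ref{sec:proof} with $(1+\eta^2)^{-1/2}\bm D_0^*\bm Y_N$ in place of
$\bm X$. By rotation invariance of $\bm G$, its columns are independent copies
of $\bm x=\bm\sigma\circ\bm g$, where
\[
\sigma_m^2=\frac{b_m+\eta^2}{1+\eta^2}\in[0,1].
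\]
Formula \eqref{eq:f} becomes
$f(\bm w)=\gamma_p(\E\|\bm\sigma\circ\bm w\|_2^p-\E\sigma_1^p)$.

The conditional variances are still at most one, and
$\E e^{\|\bm x\|_2^2/4}\le2^{n/2}\le e^n$. So the proof of Lemma~\ref{lem:conc}
applies with $n$ in place of $\theta n$.

In the proof of Lemma~\ref{lem:sharp}, take the strictly convex function
$\varphi(s)=\big((s+\eta^2)/(1+\eta^2)\big)^{p/2}$, for which
$\xi=\xi_\eta(1+\eta^2)^{-p/2}>0$. For a unit vector $\bm q$ we again have
\[
-f(\bm q)=\gamma_p\big((1-\theta)\varphi(0)+\theta\varphi(1)-\E\varphi(S)\big)
=\gamma_p\,\E\Delta(S),
\]
so the lemma holds with this $\xi$.

Combining the two lemmas as before gives the first assertion. For the second,
again assume $n,r\ge2$ and $\delta<1$. Then \eqref{eq:kappa} holds with $k=n$
and $\kappa=n\log n$, and \eqref{eq:arith} completes the proof.
\end{proof}

\end{document}
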